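# Single Cuts versus Multicuts in the L-Shaped Method: Sharp Bounds for Simple Recourse and an EXPTIME-Complete Choice

Claude

*Autonomous unpublished manuscript*

**Abstract:** The L-shaped method can add one cut per iteration, one cut per realization, or one cut per group of realizations. This paper compares the resulting numbers of major iterations for the unregularized method with all cuts kept. With simple recourse, $m_2$ rows and $J$ values per row, the single-cut method can take more than $\lceil J/2\rceil^{m_2}$ iterations on problems of polynomial size, without any ties. The method with a separate cut for each row and value always stops within $2m_2+2$ iterations. Any assignment of counts of at least four to the groupings of the realizations is attained exactly by some problem. Deciding whether single cuts or multicuts need fewer iterations is EXPTIME-complete, even with two realizations. Hence, unconditionally, no polynomial-time rule always makes the better choice. The hard problems use data of widely different scales.

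**Keywords:** stochastic programming, outer linearization, cut aggregation, simple recourse, computational complexity.

## 1. Introduction

The L-shaped method of Van Slyke and Wets [16] solves a two-stage stochastic linear program by adding one supporting hyperplane of the expected recourse function at each major iteration. Birge and Louveaux [3] proposed adding one for each realization instead. For simple recourse they bounded the number of iterations by $(J+1)^{m_2}$ with single cuts, and by $Jm_2+1$ with a cut for each row and value. They also gave an example in which multicuts cost one extra iteration, and suggested grouping the realizations. Such hybrids have been developed by Linderoth and Wright [12], Trukhanov, Ntaimo and Schaefer [15], Biel and Johansson [2], and Hewitt, Maggioni and Spinelli [9]. The case for one grouping over another rests on upper bounds and experiments. It leaves open how large the differences can be, whether they obey any law, and whether they can be predicted. This paper answers these three questions in the worst case.

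The closest lower bound we know is Nemirovski's exponential example for the cutting plane method [13, Section 3.3.2]. It has a nonpolyhedral objective and depends on the choice among tied master solutions. For the simplex method, the exponential examples of Klee and Minty [11] were followed by proofs that its path can encode NP-hard problems (Disser and Skutella [6]) and PSPACE-complete ones (Adler, Papadimitriou and Rubinstein [1], Fearnley and Savani [8]). The L-shaped method retains its cuts, and we show that they can serve as an exponentially large memory. This gives EXPTIME-completeness, and so a lower bound that needs no unproved complexity assumption.

Section 2 states the algorithms. Section 3 constructs a counter driven by optimality cuts. Section 4 treats simple recourse: the single-cut bound has the right order in $J$, whereas $J$ can be removed from the other bound altogether. Section 5 shows that the iteration counts of the hybrids can be prescribed at will, from four upward. Section 6 proves that the choice between single cuts and multicuts is EXPTIME-complete. Section 7 concludes, and the appendices contain two small examples.

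## 2. The L-shaped algorithm and its multicut forms

Consider the problem

$$\min_{x\in X}\; cx+\sum_{k=1}^K p_kQ_k(x),\qquad Q_k(x)=\min\{qy \mid Wy=h_k-Tx,\ y\ge0\}, \tag{1}$$

where $W$ has $m_2$ rows and the right-hand side $h_k$ has probability $p_k>0$.

**Assumption:** $X$ is a nonempty polytope in $\mathbb R^{n_1}_+$, given by inequalities, and each $Q_k$ is finite everywhere. The data are rational. The *size* of a problem is the length of its binary encoding.

The problem has *simple recourse* if $W=(I,-I)$. Then

$$Q_k(x)=\sum_{i=1}^{m_2}\big[q_i^+(h_{ik}-T_ix)^++q_i^-(T_ix-h_{ik})^+\big],\qquad q_i^++q_i^-\ge0. \tag{2}$$

Our simple recourse examples all have $q^-=0$. We call a term $(h-T_ix)^+$ *on* where its argument is positive and *off* where its argument is negative.

Let $P$ be a partition of $\{1,\dots,K\}$ into groups.

**Hybrid L-shaped algorithm for $P$**

Step 0. Start with no cuts and $\nu=0$.

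Step 1. Increase $\nu$ by one. Solve the master problem of minimizing $cx+\sum_{G\in P}\theta_G$ subject to $x\in X$ and all cuts generated so far. Call the solution $(x^\nu,\theta^\nu)$. For $\nu=1$, the $\theta_G$ are omitted and $\theta^1_G=-\infty$.

Step 2. For each $k$, find optimal simplex multipliers $\pi_k$ for $Q_k(x^\nu)$. For each group with $\theta_G^\nu<\sum_{k\in G}p_kQ_k(x^\nu)$, add the cut

$$\theta_G\ge\sum_{k\in G}p_k\pi_k(h_k-Tx). \tag{3}$$

If no cut is added, stop. Otherwise, go to Step 1.

The partition with one group gives the *single-cut* algorithm, and the partition into singletons gives the *multicut* algorithm. Every execution of Step 1, including the last, counts as a major iteration.

**Definition:** A run is *tie-free* if every master problem has a unique optimal solution and the $\pi_k$ are unique at every iterate except possibly the last.

The stopping test uses only function values, so a tie-free run does not depend on how the linear programs are solved.

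General bounds in terms of a "slope number" are stated in [3] and extended in [2]. We do not use them. Appendix B shows that they can fail for nonseparable recourse.

## 3. A counter driven by optimality cuts

We first arrange for the master problem to be solved lexicographically.

**Lemma 1:** Given all data of a simple recourse problem except $c$, one can compute in polynomial time a vector $c$ such that $0\le cx\le1/2$ on $X$ and the following holds. For every partition, every master problem has a unique optimal solution, and this solution lexicographically minimizes $(\sum_G\theta_G,x_1,\dots,x_{n_1})$. The first entry is omitted when $\nu=1$.

**Proof:** By (2), the right side of each cut is a sum of affine functions taken from one list of polynomial size. Cramer's rule therefore gives an integer $\Delta$ of polynomial length, independent of the number of cuts, such that the coordinates of any vertex of any master have a common denominator at most $\Delta$. Enlarge $\Delta$ so that $x_i\le\Delta$ on $X$. Put $\varepsilon=1/(4\Delta^3)$ and $c_i=\varepsilon^i$.

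Suppose the vectors of two vertices first differ in position $i$, where $\sum_G\theta_G$ has position 0. That position changes the objective by at least $\varepsilon^i\Delta^{-2}$. All later positions together change it by at most $2\varepsilon^{i+1}\Delta$, which is smaller. So the objective orders the vertices lexicographically. The lexicographic minimum is attained at a vertex, and in an optimal solution $x$ determines $\theta$. Finally, $cx\le2\varepsilon\Delta\le1/2$. ∎

We identify lexicographic minima by two checks. The proposed point must be feasible, and each variable must be as small as the constraints allow once the earlier variables have their proposed values.

A *gate* is a first-stage variable $g$ with constraints $g\ge a(x)$ and $0\le g\le\bar g$. Here $a$ is an affine function of earlier variables, and $\bar g$ bounds $a^+$ over their ranges. The gate is *correct* if it has its least feasible value $a(x)^+$. Affine combinations of correct gates yield:

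- any continuous piecewise linear function of one variable;
- the Boolean operations $1-a$ and $(a+b-1)^+$;
- the leading bit $(a-2^{d-1}+1)^+-(a-2^{d-1})^+$ of an integer $0\le a<2^d$, and hence all its bits.

Gates thus evaluate Boolean circuits with polynomial overhead, in the manner of the P-hardness of linear programming [7]. Whenever gates compute a lower bound for a later variable, we use two more gates to clip the bound to that variable's range. Feasible values for an initial segment of the variables then always extend to a feasible point.

The counter has $n$ digits. Fix an odd $J$, a number $\beta\ge0$ and an integer $\Lambda\ge\max\{3,\ \beta+n(J+1)\}$. Put $U=\Lambda^J$ and

$$\ell_j(\chi)=J+1-j-\chi/\Lambda^j\quad(0\le j<J),\qquad \ell_J=0,\qquad \psi=\max_j\ell_j. \tag{4}$$

The functions $\ell_{j-1}$ and $\ell_j$ meet at $\eta_j=\Lambda^j/(\Lambda-1)$ for $j<J$, and at $\eta_J=2\Lambda^{J-1}$ for $j=J$. These points increase with $j$, and the slopes increase from $-1$ to $0$. Hence

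$$\psi(\chi)=\sum_{j=1}^J\alpha_j(\eta_j-\chi)^+,\qquad \alpha_j>0,\quad\sum_j\alpha_j=1. \tag{5}$$

Also $0\le\psi\le J+1$ on $[0,U]$.

Define disjoint *zones* $Z_0=\{0\}$ and $Z_j=[2\Lambda^{j-1},\Lambda^j]$ for $1\le j\le J$, and let $\gamma_j=\max Z_j$. On $Z_j$ we have $\psi=\ell_j$. The only breakpoint of $\psi$ that lies in a zone is $\eta_J$. A variable in $Z_j$ represents the digit $j$, and gates can read this digit.

**Definition:** A *rule* $\lambda$ assigns a digit in $\{0,\dots,J\}$ to each string of fewer than $n$ digits, and assigns $J$ to every string that ends in an odd digit. A string $s\in\{0,\dots,J\}^n$ is *allowed* if $s_i\ge\lambda(s_1\dots s_{i-1})$ for all $i$. The *standard rule* assigns 0 to every string that does not end in an odd digit.

In an allowed string, all digits after an odd digit equal $J$. Strings are ordered lexicographically, and the last allowed string is $J\cdots J$. The number $S_n$ of strings allowed by the standard rule satisfies

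$$S_0=1,\qquad S_n=\tfrac{J+1}{2}\,(S_{n-1}+1). \tag{6}$$

The *counter* for $\lambda$ consists of variables $x_1,\dots,x_n\in[0,U]$, in this order, with a block of gates before each $x_i$ and a constraint $x_i\ge\varphi_i$. The gates compute $\varphi_i=\gamma_{\lambda(s_1\dots s_{i-1})}$ whenever they are correct and $x_k\in Z_{s_k}$ for all $k<i$.

With each string $s$ we associate the affine function

$$E_s(x)=\beta+\sum_{i=1}^n\ell_{s_i}(x_i).$$

For allowed $s$, define a point $x(s)$ as follows. All gates are correct and, with $C_i=\beta+\sum_{k<i}\psi(x_k(s))$,

$$x_i(s)=\begin{cases}\gamma_{s_i}&\text{if } s_i=\lambda(s_1\dots s_{i-1}),\\ \text{the root of } C_i+\ell_{s_i-1}(\chi)=0&\text{otherwise.}\end{cases} \tag{7}$$

**Lemma 2:** Let $s$ be allowed.

(i) $x_i(s)\in Z_{s_i}$ for all $i$. No $x_i(s)$ is a breakpoint of $\psi$ unless $\beta=0$ and $s=J\cdots J$.

(ii) $x(s)$ is the lexicographic minimum of the counter subject to $E_r(x)\le0$ for all allowed $r<s$.

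(iii) If $r<s$ is allowed and $r_i\le s_i-2$ at the first position where they differ, then $E_r(x(s))\le-\Lambda$.

**Proof:** (i) With $j=s_i-1$, the root in (7) is $\Lambda^j(C_i+J+1-j)$. The factor in parentheses lies in $[2,\Lambda]$, so the root lies in $Z_{s_i}$. It equals $\eta_J$ only if $s_i=J$ and $C_i=0$. In that case $\beta=0$ and all earlier digits are $J$. The second case of (7) can then apply only if $i=1$, and so $s=J\cdots J$.

(iii) Here $x_i(s)/\Lambda^{r_i}\ge2\Lambda$. Hence $E_r(x(s))\le\beta+n(J+1)-2\Lambda\le-\Lambda$.

(ii) By (i), $x(s)$ satisfies the constraints of the counter. Let $r<s$ be allowed, with first difference at position $i$. By (iii) we need only consider $r_i=s_i-1$. The second case of (7) applies at $i$, so

$$E_r(x(s))=\sum_{k>i}\ell_{r_k}(x_k(s)).$$

One of $r_i$ and $s_i$ is odd. If $r_i$ is odd, then $r_k=J$ for $k>i$ and the sum vanishes. If $s_i$ is odd, then $s_k=J$ for $k>i$ and each summand is at most $\psi(x_k(s))=0$. Thus $x(s)$ is feasible.

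It remains to check minimality. A correct gate has its least feasible value. Suppose that all variables before $x_i$ agree with $x(s)$. In the first case of (7), the constraint $x_i\ge\varphi_i$ gives $x_i\ge x_i(s)$. In the second case, the string $r=(s_1,\dots,s_{i-1},s_i-1,J,\dots,J)$ is allowed and precedes $s$. Its inequality reads $C_i+\ell_{s_i-1}(x_i)\le0$, which again gives $x_i\ge x_i(s)$. ∎

Lexicographic enumeration by cuts is known in integer programming [5]. Here the cuts must also be tangents of one convex function, and the odd digits make this possible. After a carry, the old cuts would prevent the later digits from restarting. An odd digit holds them at $J$ for one step, and the next carry makes the old cuts slack.

## 4. The simple recourse case

Suppose that the right-hand side of each row takes at most $J$ values. The objective can be written as

$$F(x)=F_0(x)+\sum_{i,j}w_{ij}(h_{ij}-T_ix)^+, \tag{8}$$

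where $F_0$ is affine, $w_{ij}>0$, and the $h_{ij}$ of a row are distinct. For a set $S$ of pairs $(i,j)$, let $F_S$ keep only $F_0$ and the terms in $S$. The special multicut algorithm for simple recourse in [3] splits the objective by row as well as by value. We give it a separate name.

**Split algorithm**

Step 0. Set $S=\emptyset$.

Step 1. Let $x$ minimize $F_S$ over $X$.

Step 2. Add to $S$ all pairs with $h_{ij}>T_ix$. If none is new, stop. Otherwise, go to Step 1.

**Theorem 1:** For every $J$ and every choice among tied solutions, the split algorithm stops within $2m_2+2$ major iterations. If (1) has a unique optimal solution, at most $m_2$ iterates are not optimal, and the algorithm stops within $m_2+2$ iterations.

**Proof:** Let $x^*$ be optimal and put $\chi^*=Tx^*$.

Suppose first that $x^*$ is unique. Call row $i$ *undercut* once some iterate has $T_ix<\chi_i^*$. From then on, $S$ contains every pair of that row with $h_{ij}\ge\chi^*_i$.

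Assume that an iterate $x\ne x^*$ undercuts no new row, and let $x'=x^*+\delta(x-x^*)$ for small $\delta>0$. By convexity, $F_S(x')\le F_S(x^*)$. An omitted term in an undercut row vanishes at both $x'$ and $x^*$. In any other row $T_ix'\ge\chi^*_i$, so its omitted terms are no larger at $x'$ than at $x^*$. Hence $F(x')\le F(x^*)$, contrary to uniqueness. So at most $m_2$ iterates differ from $x^*$. The algorithm stops at its second visit to $x^*$, if not before.

In general, the optimality conditions give numbers $\mu_{ij}\in[0,1]$ such that $\mu_{ij}(h_{ij}-\chi_i^*)=(h_{ij}-\chi^*_i)^+$ and $x^*$ minimizes

$$L(x)=F_0(x)+\sum_{i,j}w_{ij}\mu_{ij}(h_{ij}-T_ix)$$

over $X$. Define $L_S$ in the same way as $F_S$. In each row, mark the largest value $a_i$ with $\mu_{ij}<1$ and the smallest value $b_i$ with $\mu_{ij}>0$, where these exist. Then $a_i\le\chi_i^*\le b_i$. At most $2m_2$ iterations add a marked pair.

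Consider any other iteration, with iterate $x$ and $\chi=Tx$. Let $I$ be the set of rows in which $b_i$ exists and its pair is not in $S$. For $i\in I$ we have $\chi_i\ge b_i\ge\chi_i^*$. In the other rows, $S$ contains every pair with $\mu_{ij}>0$. Now

$$L_S(x)\le F_S(x)\le F_S(x^*)=L_S(x^*),$$

and

$$0\le L(x)-L(x^*)=L_S(x)-L_S(x^*)-\sum_{(i,j)\notin S}w_{ij}\mu_{ij}(\chi_i-\chi_i^*).$$

It follows that $\chi_i=\chi_i^*$ for $i\in I$, and that $L_S(x)=F_S(x)$.

Moreover, $\chi_i\ge a_i$ whenever $a_i$ exists. If the pair of $a_i$ is in $S$, this follows from $L_S(x)=F_S(x)$. Otherwise it holds because the pair is not added. So every pair that is added has $\mu_{ij}=1$, lies in a row of $I$, and satisfies $h_{ij}>\chi_i^*$. After the iteration, $S$ contains all pairs with $h_{ij}>\chi_i^*$. A second iteration of this kind therefore adds nothing and is the last. ∎

The argument is related to Clarkson's observation that each batch of violated constraints contains a member of an optimal basis [4]. Here progress is charged to rows, since the number of constraints in a basis grows with $J$. Appendix A shows that $m_2$ nonoptimal iterates can occur.

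**Theorem 2:** With simple recourse, $m_2$ rows and at most $J$ values per row, a tie-free run of the single-cut algorithm has at most $(J+1)^{m_2}+1$ major iterations. For all $m_2$ and $J$, there is such a problem on which the run is tie-free and has more than

$$2\lceil J/2\rceil^{m_2} \tag{9}$$

major iterations. This problem has at most $J$ realizations, $O(m_2J)$ first-stage variables and constraints, and size polynomial in $m_2$ and $J$.

**Proof:** The upper bound is the facet count of [3]. Each iteration except the last adds a new facet of the expected recourse function.

For the lower bound we may assume that $J$ is odd, since an even $J$ can be replaced by $J-1$. Let $X$ be the counter with $n=m_2$, $\beta=0$, $\Lambda=n(J+1)+1$ and the standard rule. Then $\varphi_1=0$, and each later $\varphi_i$ is a piecewise linear function of $x_{i-1}$ that needs $O(J)$ gates.

Let $T_ix=x_i$, $q_i^+=1$ and $q_i^-=0$. With probability $\alpha_j$, let every component of the right-hand side equal $\eta_j$. By (5), the expected recourse function is $\sum_i\psi(x_i)$. Take $c$ from Lemma 1.

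The first iterate is $x(0\cdots0)$, and its cut is $\theta\ge E_{0\cdots0}(x)=\sum_i(J+1-x_i)$. The second iterate therefore has $x_i=U$ for all $i$ and $\theta<0$. Its cut is $\theta\ge0$.

Suppose that the cuts present are $\theta\ge0$ and $\theta\ge E_r(x)$ for all allowed $r<s$. By Lemmas 1 and 2, the next iterate is $x(s)$, with $\theta=0$. If $s\ne J\cdots J$, the expected recourse there is positive, the multipliers are unique, and the new cut is $\theta\ge E_s(x)$. If $s=J\cdots J$, the algorithm stops.

There are thus $S_n+1$ iterations. By (6), $S_n\ge2((J+1)/2)^n$. ∎

For fixed $m_2$, the worst case over tie-free single-cut runs is therefore $\Theta(J^{m_2})$. For $J=3$ it is already exponential in $m_2$. The worst case of the split algorithm is $\Theta(m_2)$, whatever $J$ is.

## 5. Efficiency of the hybrid algorithms

We next let the first stage detect which partition is in use. The *code* of $P$ is the vector $z(P)\in[0,1]^K$ with

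$$z_k(P)=\sum_{l\in G}2^{-l}\ \text{ if $k$ is the largest member of its group $G$},\qquad z_k(P)=0\ \text{ otherwise.}$$

Gates can recover $P$ from the bits of $2^Kz(P)$.

**Definition:** A *program* is a pair $(Y,\Phi)$. Here $Y$ is a polytope in nonnegative variables $(z,x)$, with $z\in[0,1]^K$, whose slices $Y(z)$ are all nonempty, and

$$\Phi(x)=\sum_e q_e(h_e-T_ex)^+,\qquad q_e>0.$$

The *trace* at $z$ is the following sequence. Each point is the lexicographic minimum of $Y(z)$ subject to the inequalities produced by the earlier points. A point produces the inequality

$$1+\sum_{e\text{ on at that point}}q_e(h_e-T_ex)\le0. \tag{10}$$

The trace is *proper of length* $N$ if its first $N$ points exist, every term is on or off at each of them, and the $N$th is the first at which all terms are off.

**Lemma 3:** From a program one can construct, in polynomial time, a simple recourse problem with $K$ equally likely right-hand sides and the following property. If the trace at $z(P)$ is proper of length $N$, then the hybrid algorithm for $P$ is tie-free and takes exactly $N+3$ major iterations.

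**Proof:** Add variables $w\in[0,2]$ and $v\in[0,1]$, and order the variables as $w,z,v,x$. Put $a_k=3/2-2^{-k}$, and choose $H>0$ larger than every value of $h_e-T_ex$ on $Y$. Define

$$\begin{aligned}Q_k={}&(1-w)^++\big(\tfrac12-z_k-a_kv-(2-w)\big)^+\\&+\sum_eq_e\big(h_e-T_ex-H(2-w)-H(1-v)\big)^+.\end{aligned} \tag{11}$$

The second term uses a separate row for each $k$. In the other realizations, the constant $1/2$ in that row is replaced by $-1$, so that its term is always off. Thus only the right-hand side is random. Take $c$ from Lemma 1 and write $p_G=|G|/K$.

The first iterate has $w=0$. Only the first term of (11) is on, and the cuts are $\theta_G\ge p_G(1-w)$. From now on $\sum_G\theta_G\ge-1$, and equality forces $w=2$ and $\theta_G=-p_G$ for all $G$. At such a point every group receives a cut, because $Q_k\ge0$.

The second iterate has $w=2$, $z=0$ and $v=0$. Only the second term of (11) is on. For $w=2$ and $\theta_G=-p_G$, the resulting cuts read

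$$\sum_{k\in G}z_k\ge\sum_{k\in G}\big(\tfrac32-a_kv\big),\qquad G\in P. \tag{12}$$

Since $v\le1$, the lexicographically least $(z,v)$ satisfying (12) is $(z(P),1)$.

At $w=2$, $z=z(P)$ and $v=1$, the first two terms of (11) are off and every $Q_k$ equals $\Phi(x)$. With these values and $\theta_G=-p_G$, a cut generated there reduces to (10). By induction, iterations $3,\dots,N+2$ have these values of $w,z,v,\theta$ and follow the trace.

Iteration $N+2$ generates the cuts $\theta_G\ge0$. In the next master, $\sum_G\theta_G=0$ requires $w\ge1$. It is attainable with $w=1$, where every $Q_k$ vanishes. The next iterate therefore has $w=1$ and $\theta=0$, and the algorithm stops. ∎

Until the last iteration, the lower bound from the master is at most $-1/2$, while the true objective is nonnegative. An absolute optimality tolerance below $1/2$ would therefore not shorten these runs.

**Theorem 3:** Let $\tau$ be any function from the partitions of $\{1,\dots,K\}$ to the integers greater than or equal to 4. There is a simple recourse problem with $K$ equally likely right-hand sides on which, for every $P$, the hybrid algorithm for $P$ is tie-free and takes exactly $\tau(P)$ major iterations. If $\tau$ is given by a Boolean circuit that reads the incidence matrix of $P$ and writes $\tau(P)$ in binary, the problem can be constructed in polynomial time.

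**Proof:** Every $\tau$ has such a circuit. Let $n$ be its number of output bits, and take $J=3$, $\beta=1$ and $\Lambda=4n+1$. By (6), $S_n=3\cdot2^n-2\ge2^n$.

Among the strings allowed by the standard rule, let $\sigma(P)$ be the one in position $\tau(P)-3$, counted from the end. It can be found digit by digit from (6) in polynomial time. Modify the standard rule by setting $\lambda(\sigma_1\dots\sigma_{i-1})=\sigma_i$ for each $i$. The result is again a rule, and it allows exactly the standard strings $s\ge\sigma(P)$.

Let $Y$ consist of gates that compute $\sigma(P)$ from $z(P)$, followed by the counter for the modified rule. Let $\Phi=\sum_i\psi(x_i)$, written as $3n$ terms by (5). At $x(s)$, inequality (10) is $E_s(x)\le0$. By Lemma 2, the trace at $z(P)$ is proper of length $\tau(P)-3$. Lemma 3 completes the proof. ∎

**Corollary:** (i) For each $d\ge2$, there is a problem with two realizations and size polynomial in $d$ on which the single-cut algorithm takes 4 major iterations and the multicut algorithm takes $2^d$. There is another on which the counts are exchanged. All these runs are tie-free.

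(ii) For $d\ge3$ given in unary, it is NP-hard to distinguish problems on which some partition into at most two groups takes 4 iterations from problems on which every partition takes $2^d$.

**Proof:** Part (i) is immediate. For (ii), take a Boolean formula in $K-1$ variables. Let $P$ make variable $k$ true when $k$ and $K$ lie in the same group. Put $\tau(P)=4$ if this assignment satisfies the formula, and $\tau(P)=2^d$ otherwise. ∎

## 6. The choice between single cuts and multicuts

We use the EXPTIME-completeness of the succinct circuit value problem [14, Chapter 20] in the following form. There are $2^n$ ordered *nodes*. A given Boolean circuit computes, for each node $s$, a set $\operatorname{In}(s)$ of at most two earlier nodes. Put $\operatorname{val}(s)=1$ if no $r\in\operatorname{In}(s)$ has $\operatorname{val}(r)=1$, and $\operatorname{val}(s)=0$ otherwise. The problem is to decide whether the last node has value 1. This form is obtained by writing the computation table of an exponential-time machine, row by row, with NOR operations.

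**Theorem 4:** For simple recourse problems with two equally likely right-hand sides, it is EXPTIME-complete to decide whether the single-cut and multicut runs are both tie-free and the single-cut run has fewer major iterations. Hardness persists if $d\ge1$ is given in unary and it is promised that both runs are tie-free and that one is at least $2^d$ times as long as the other.

Consequently, for some $\delta>0$, no deterministic algorithm identifies the shorter run on all these problems in time $O(2^{L^\delta})$, where $L$ is the size of the problem.

**Proof:** There are at most exponentially many possible cuts, and none is added twice. Both runs can therefore be carried out, and tested for ties, in exponential time.

For hardness we construct a program whose trace evaluates the nodes in order. Each value is stored in a cut, which later nodes can read.

*Counters.* Take $J=3$, $n'=n+d+2$ and $\Lambda=1+4(n+n')$. A first counter $x$ has $n$ digits, $\beta=1$ and the standard rule. The symbols $E_s$ and $x(s)$ refer to this counter. Identify the nodes, in order, with the strings in $\{0,2\}^n$, all of which are allowed. A second counter $x'$ has $n'$ digits and serves as a delay.

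*Addresses.* For a node $s$, let

$$A_s=\{(i,j,k,s_i,s_j,s_k)\mid 1\le i,j,k\le n\}.$$

Each $A_s$ has $\rho=n^3$ elements, and their union $R$ has at most $8n^3$. No $A_r$ is contained in the union of the sets of at most three other nodes. To see this, choose for each of those nodes a position where it differs from $r$. The family is thus a superimposed code in the sense of Kautz and Singleton [10].

Put $B=nU+2$ and $M=\rho(B+\Lambda+1)$. After the first counter, place gates that compute $u_e,u'_e\ge0$ for $e\in R$. When the digits of $x$ form a node $s$, their correct values are

$$u_e=\begin{cases}0&e\in A_s,\\2&e\in\bigcup_{r\in\operatorname{In}(s)}A_r\setminus A_s,\\M&\text{otherwise,}\end{cases}\qquad u'_e=\begin{cases}0&e\in A_s,\\M&\text{otherwise.}\end{cases}$$

Write $\bar u(r)$ and $\bar u'(r)$ for the averages of these variables over $A_r$.

*Remaining variables.* Next comes $t\in[0,B+\Lambda]$. Gates impose $t\ge B+\Lambda$ when the digits of $x$ do not form a node, and only $t\ge0$ when they do.

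Then comes $f\in[0,1]$, with $f\ge\phi(t)$. Here $\phi$ is a piecewise linear function, computed by gates, with $\phi(0)=1$, $\phi=0$ on $[1,B-1]$, and $\phi(t)=1$ for $t\ge B+1/2$.

Last comes the second counter. Let $s^*$ be the last node, and compute the constant $\beta^*=E_{s^*}(x(s^*))\in[1,1+4n]$ from (7). Gates activate the delay when the digits of $x$ are $s^*$ and either

- $t=B+\beta^*$ and $z$ is the code of the multicut partition, or
- $t=B+\beta^*-1/2$ and $z$ is the code of the single-cut partition.

The tests on $t$ use tent functions of half-width $1/2$, which suffice for the values of $t$ that occur below. When the delay is active, the second counter follows the standard rule. Otherwise its only allowed string is $J\cdots J$, so that $x'=(U,\dots,U)$.

These constraints define $Y$. Let

$$\begin{aligned}\Phi={}&\sum_i\psi(x_i)+\sum_i\psi(x_i')+\big(1-\tfrac1B\big)(B-t)^+\\&+\frac1\rho\sum_{e\in R}\Big[\big(1-\tfrac tB-u_e\big)^++\big(\tfrac12-f-u'_e\big)^+\Big].\end{aligned} \tag{13}$$

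Call the terms that involve $t$ or $f$ *memory terms*. They are all off when $t>B$ and $f=1$. The program can be constructed in polynomial time.

*The trace.* We claim that the trace takes the allowed strings $s$ of the first counter in order, with $x=x(s)$ and all gates correct, as follows.

(a) If $s$ is not a node, there is one point, and it produces $E_s\le0$.

(b) If $s$ is a node, the first point produces the *memory cut*

$$E_s(x)+B-t-\bar u(s)\le0\qquad\text{if }\operatorname{val}(s)=1, \tag{14}$$

$$E_s(x)+B-t-\bar u(s)+\tfrac12-f-\bar u'(s)\le0\qquad\text{if }\operatorname{val}(s)=0. \tag{15}$$

(c) At a node there follows one more point, or $S_{n'}$ more if the delay is active. The last of these produces $E_s\le0$.

Assume the claim for the strings before $s$. The inequalities $E_r\le0$ for allowed $r<s$ are then present. By Lemma 2, the lexicographic minimum has $x=x(s)$, and correct $u,u'$, provided that these values extend to a point satisfying all the inequalities present. We exhibit the least such extension in each case.

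Two observations handle the old inequalities. First, if $t>B$ and $f=1$, the memory cuts of all nodes $r<s$ hold, because $E_r(x(s))\le0$. Second, the inequalities produced during the delay have the form

$$E_{s^*}(x)+\sum_i\ell_{j_i}(x'_i)\le0. \tag{16}$$

For $s>s^*$ they hold at $x'=(U,\dots,U)$, because $E_{s^*}(x(s))\le0$ and $\ell_j(U)\le0$.

In case (a), the least extension has $t=B+\Lambda$, $f=1$ and $x'=(U,\dots,U)$. It is feasible by the two observations. All terms outside the first counter are off, so it produces $E_s\le0$.

In case (b), consider the memory cut of an earlier node $r$. If it involves a variable $u_e$ or $u'_e$ equal to $M$, its left side is at most $\Lambda+B+1/2-M/\rho<0$ for all $t,f\ge0$. This applies if $\operatorname{val}(r)=0$, since $A_r\not\subseteq A_s$. By the covering property of the addresses, it also applies if $r\notin\operatorname{In}(s)$.

Only nodes $r\in\operatorname{In}(s)$ with $\operatorname{val}(r)=1$ remain. Each of them requires

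$$t\ge B+E_r(x(s))-\bar u(r). \tag{17}$$

Here $0\le\bar u(r)\le2$. Also $1-nU\le E_r(x(s))\le-\Lambda$, by (4) and Lemma 2(iii). So the right side of (17) lies in $[1,B-1]$.

If $\operatorname{val}(s)=1$, there is no such $r$, and the least extension has $t=0$ and $f=1$. If $\operatorname{val}(s)=0$, it has $t\in[1,B-1]$ and $f=0$. In both cases the delay is inactive. Among the terms involving $t$, those that are on are $(B-t)^+$ and the ones with $e\in A_s$. Their weighted sum is $B-t-\bar u(s)$. A term involving $f$ is on exactly when $f=0$ and $e\in A_s$. All other memory terms are off. This yields (14) or (15), as claimed.

In case (c) we have $\bar u(s)=\bar u'(s)=0$. Since $f\le1$, the new memory cut forces

$$t\ge B+E_s(x(s))-\tfrac12\big(1-\operatorname{val}(s)\big). \tag{18}$$

The right side lies in $[B+1/2,\,B+\Lambda]$. Equality in (18), together with $f=1$, satisfies the new memory cut and the old ones. These are therefore the least values, and all memory terms are off.

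If the delay is inactive, the point produces $E_s\le0$. If it is active, then $s=s^*$, and Lemma 2 applies to the second counter with $\beta=\beta^*$. That counter runs through its $S_{n'}$ allowed strings, producing inequalities (16), while all earlier variables stay fixed. The last of these inequalities is $E_{s^*}\le0$. This proves the claim.

*The count.* Every term is on or off at every point described. All terms are off for the first time at $s=J\cdots J$. The trace is therefore proper, and by Lemma 3 both runs are tie-free.

Without the delay, a run takes $S_n+2^n+3=2^{n+2}+1$ iterations. With the delay it takes $S_{n'}-1=3\cdot2^{n'}-3$ more, and is at least $2^d$ times as long. By (18), the delay is active only in the multicut run if $\operatorname{val}(s^*)=1$, and only in the single-cut run otherwise. This proves hardness.

Finally, the time hierarchy theorem [14, Chapter 7] gives a language in EXPTIME that cannot be decided in time $O(2^N)$ on inputs of length $N$. The reduction produces problems of size $O(N^a)$ for some constant $a$. The last assertion follows with $\delta=1/(2a)$. ∎

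## 7. Conclusions

For simple recourse, the advantage of splitting the objective by row and value is larger than the bounds in [3] suggest. For fixed $m_2$, single cuts can need on the order of $J^{m_2}$ iterations, while the split algorithm needs at most $2m_2+2$. A factor of about $2^{m_2}$ remains between the two bounds of Theorem 2.

Splitting by realization alone carries no such guarantee. From four iterations upward, the counts of the different partitions satisfy no relation at all. Running the single-cut and multicut algorithms in alternation uses at most twice the smaller number of iterations. By Theorem 4, no polynomial-time inspection of the data can replace this experiment on all problems.

These are worst-case results for exact arithmetic. Like the Klee–Minty examples, the hard problems contain numbers of polynomial length but very different magnitudes. The results concern the unregularized algorithms, and the proof of Theorem 4 depends on keeping slack cuts. The corresponding questions for well-scaled data and for regularized master problems are not settled here.

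## Appendix A

Let $m=m_2$, and let $X$ be the unit simplex $\{x\ge0\mid\sum_ix_i=1\}$ in $\mathbb R^{m+1}$. Take

$$F(x)=\sum_{i=1}^{m+1}i\,x_i+(m+1)\sum_{i=1}^{m}\Big(x_i-\frac1{m+1}\Big)^+.$$

This has the form (8) with $J=1$ and $T_ix=-x_i$.

At iteration $\nu$ of the split algorithm, the unique master solution has $x_i=1/(m+1)$ for $i<\nu$ and puts the remaining mass on $x_\nu$. For $\nu\le m$, this point is not optimal and adds exactly the pair of row $\nu$. Iteration $m+1$ finds the unique optimum and stops.

## Appendix B

In [3], the slope number $b$ is the largest number of pieces of any $Q_k$ met by a ray parallel to an axis within the feasible set. For $K=1$, both iteration bounds stated there equal $b^{m_2}$. The following example has $b\le4$ and $m_2=3$, and takes arbitrarily many iterations.

Put $u=x_1+x_2-1$ and $w=x_1-x_2$, and let $X=\{0\le u\le n+1,\ |w|\le1\}$. Let the first-stage cost be $\varepsilon(u+w)$, up to a constant, with $\varepsilon=10^{-n-1}$. Let

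$$Q(x)=\max\Big\{|w|,\ \max_{1\le i\le n}10^{-i}(i-u)\Big\}.$$

This is a recourse function with three rows. Take $h-Tx=(x_1,x_2,1)$, and let $\{\pi\mid\pi W\le q\}$ be the convex hull of the coefficient vectors of the pieces.

On $X$, the pieces other than $\pm w$ are active only where $|w|\le1/10$. A line parallel to an $x$-axis stays in this strip over a $u$-interval of length at most $1/5$. The inner maximum has its breakpoints at $u=i-1/9$, so the line meets at most two of its pieces. Hence $b\le4$.

In the coordinates $(u,w)$, the first three iterates are $(0,-1)$, $(0,1)$ and $(0,0)$. They generate the pieces $-w$, $w$ and $i=1$. Once pieces $1,\dots,i$ are present, every feasible point of the master has $\theta\ge|w|$ and $u\ge i-10^i\theta$. Its objective value is at least

$$\varepsilon i+\theta(1-10^i\varepsilon-\varepsilon),$$

so the unique solution is $(i,0)$ with $\theta=0$. For $i<n$ this point generates piece $i+1$. The algorithm stops after $n+3$ iterations, which exceeds $4^3$ when $n\ge62$.

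## References

[1] I. Adler, C.H. Papadimitriou and A. Rubinstein, "On simplex pivoting rules and complexity theory", in: *Integer programming and combinatorial optimization* (Springer, 2014) pp. 13–24.

[2] M. Biel and M. Johansson, "Dynamic cut aggregation in L-shaped algorithms", arXiv:1910.13752 (2019).

[3] J.R. Birge and F.V. Louveaux, "A multicut algorithm for two-stage stochastic linear programs", Technical Report 85-15, The University of Michigan; also *European Journal of Operational Research* 34 (1988) 384–392.

[4] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM* 42 (1995) 488–499.

[5] M. Conforti, M. De Santis, M. Di Summa and F. Rinaldi, "Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective", *4OR* 19 (2021) 531–548.

[6] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* 15 (2019), Article 5.

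[7] D. Dobkin, R.J. Lipton and S. Reiss, "Linear programming is log-space hard for P", *Information Processing Letters* 8 (1979) 96–97.

[8] J. Fearnley and R. Savani, "The complexity of the simplex method", in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) pp. 201–208.

[9] M. Hewitt, F. Maggioni and A. Spinelli, "A novel L-shaped refinement chain cuts method for two-stage stochastic programs", arXiv:2606.02469 (2026).

[10] W.H. Kautz and R.C. Singleton, "Nonrandom binary superimposed codes", *IEEE Transactions on Information Theory* 10 (1964) 363–377.

[11] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 159–175.

[12] J. Linderoth and S. Wright, "Decomposition algorithms for stochastic programming on a computational grid", *Computational Optimization and Applications* 24 (2003) 207–250.

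[13] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, Boston, 2004).

[14] C.H. Papadimitriou, *Computational complexity* (Addison-Wesley, Reading, MA, 1994).

[15] S. Trukhanov, L. Ntaimo and A. Schaefer, "Adaptive multicut aggregation for two-stage stochastic linear programs with recourse", *European Journal of Operational Research* 206 (2010) 395–406.

[16] R. Van Slyke and R.J-B. Wets, "L-shaped linear programs with applications to optimal control and stochastic programming", *SIAM Journal on Applied Mathematics* 17 (1969) 638–663.
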